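# Non-Quasi-Newton Updates with a Small Constant Step-Length: A Sharp Convergence Threshold for Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which of the non-quasi-Newton updates of Yuan and Byrd converge globally when the line search is replaced by a small constant step-length. The objective function is assumed to be uniformly convex with a Lipschitz continuous gradient. The updates have two parameters: a curvature estimate $\rho_k$, kept within fixed factors of $s_k^Ty_k$, and a weight $\sigma_k$. We prove that the condition $|\sigma_k|\le\bar\gamma\rho_k$ guarantees convergence for all sufficiently small step-lengths if and only if $\bar\gamma<1$. The convergence is then R-linear from any starting point and any positive definite starting matrix, and the bound on the step-length does not depend on the dimension. In particular, the affine invariant update, with its cubic curvature estimate truncated only to $[\omega_1s_k^Ty_k,\ \omega_2s_k^Ty_k]$, where $0<\omega_1\le1\le\omega_2$, has this guarantee if and only if $\omega_1>1/2$.

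## 1. Introduction

We consider the problem

$$\min_{x\in R^n}\ f(x), \tag{1.1}$$

where $f$ belongs to the class $\mathcal F(\mu,L)$ of functions that are uniformly convex with modulus $\mu>0$ and whose gradient has Lipschitz constant $L$. Let $x^*$ be the solution, $\kappa=L/\mu$ and $g_k=\nabla f(x_k)$. A variable metric method keeps a positive definite matrix $B_k$ and computes

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

Quasi-Newton methods impose $B_{k+1}s_k=y_k$. Yuan and Byrd (1995) impose instead $s_k^TB_{k+1}s_k=\rho_k$, where $\rho_k>0$ estimates the curvature along the step. Their principal estimate is obtained by truncating the cubic interpolation value

$$\rho_k^{c}=4s_k^Tg_{k+1}+2s_k^Tg_k-6\,[f(x_{k+1})-f(x_k)]. \tag{1.3}$$

Their update formula (2.27) can be written as

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{\rho_k},\qquad z_k=(\rho_k-\sigma_k)\frac{y_k}{s_k^Ty_k}+\sigma_k\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.4}$$

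The number $\sigma_k$ comes from a weighting matrix $W$, and we treat it as a free parameter. The value $\sigma_k=0$ gives the updates of Biggs (1971) and Yuan (1991), and gives the BFGS update if also $\rho_k=s_k^Ty_k$. The weighting $W=B_k^{-1}$ gives the affine invariant choice

$$\sigma_k=\rho_k-s_k^Ty_k. \tag{1.5}$$

Related corrections of $y_k$ were studied by Zhang and Xu (2001).

Yuan and Byrd prove global convergence for convex functions when $\alpha_k$ satisfies the Wolfe conditions and

$$\omega_1s_k^Ty_k\le\rho_k\le\omega_2s_k^Ty_k \tag{1.6}$$

for positive constants $\omega_1,\omega_2$. For the choice (1.5) they also require

$$\sigma_k^2\le\omega_3\,\rho_k\,s_k^TB_ks_k,\qquad \omega_3<1, \tag{1.7}$$

so that the trace argument of Powell (1976) applies.

Much more is now known about the BFGS method. Jin, Jiang and Mokhtari (2024) and Rodomanov (2024) give explicit global rates with line searches. Gao and Goldfarb (2019) and Yu, Gao and Luo (2025) replace the search by a formula for $\alpha_k$ that uses a Hessian–vector product and constants of the problem. Rodomanov and Nesterov (2020) analyse unit steps near the solution, and Guo and Lewis (2018) analyse unit steps on quadratics when unsuccessful steps are rejected. Away from the solution, all these results use some device that keeps an overlong step from being taken.

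In this paper there is no such device. We set $\alpha_k=\alpha$ for all $k$, accept every step, and ask which of the updates (1.4) still converge when $\alpha$ is small. The answer is the condition

$$\sigma_k^2\le\omega_3\,\rho_k^2,\qquad \omega_3<1, \tag{1.8}$$

which, unlike (1.7), does not involve $B_k$. We show that (1.6) and (1.8) imply global R-linear convergence on $\mathcal F(\mu,L)$ for small $\alpha$, and that this is false for $\omega_3=1$. The proof also covers (1.5) under the safeguards (1.6) and (1.7).

Our main concern is the case $\sigma_k\neq0$. Condition (1.8) then allows the update to put back a larger multiple of $B_ks_ks_k^TB_k$ than it removes. Hence the usual bound on the trace is lost, and with it the usual use of the measure function of Byrd and Nocedal (1989). We cancel the excess against a term of the next iteration, a device reminiscent of Powell (1971). We measure progress by an envelope in the sense of Moreau (1965), taken in the metric of $B_k$.

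Section 2 derives some identities and determinant inequalities for (1.4). Section 3 proves the convergence theorem. Section 4 shows that the threshold is sharp.

## 2. Properties of the Update Formulae

When a single iteration is considered, we drop the index $k$ and write $+$ for $k+1$. Let $H=B^{-1}$, and define

$$t=\frac{\rho}{s^Ty},\quad \gamma=\frac\sigma\rho,\quad \theta=1-\gamma,\quad \delta=g^THg,\quad q=\frac{\rho}{s^TBs},\quad r=\frac{s^Ty}{-s^Tg}=\frac{\alpha q}{t}. \tag{2.1}$$

An exact line search would give $r=1$, and a large $r$ means a large overshoot. We use the vectors

$$\hat s=s/\sqrt\rho,\qquad \hat y=ty/\sqrt\rho,\qquad \hat g=-g/\sqrt\delta,\qquad \hat z=\theta\hat y+\gamma\sqrt q\,\hat g .$$

Since $\rho=\alpha^2q\delta$, we have

$$H\hat g=\sqrt q\,\hat s,\qquad \hat s^T\hat y=\hat s^T\hat z=\sqrt q\,\hat s^T\hat g=1,\qquad B_+=B-\hat g\hat g^T+\hat z\hat z^T. \tag{2.2}$$

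Formula (1.4) is a BFGS update with the pair $(s,z)$, and $s^Tz=\rho$. Hence $B_+$ is positive definite and $\det B_+=q\det B$.

The matrix

$$P=H-H\hat g\hat g^TH=H-q\hat s\hat s^T \tag{2.3}$$

is positive semidefinite and satisfies $Pg=0$. It is the projected inverse matrix familiar from linearly constrained optimization (Goldfarb, 1969), with the gradient as the constraint normal. Put $\pi=\hat y^TP\hat y$ and $p=P\hat y/\sqrt\pi$, with $p=0$ if $\pi=0$. Then $P_0=P-pp^T$ is positive semidefinite, and

$$P_0\hat y=P_0\hat g=0,\qquad p^T\hat g=0,\qquad p^T\hat y=\sqrt\pi .$$

Finally, let

$$m=\theta+\gamma r,\qquad U=(1-r)^2+m^2\pi,\qquad w=p-\theta\sqrt\pi\,\hat s,\qquad v=(1-r)p+r\sqrt\pi\,\hat s. \tag{2.4}$$

**Lemma 2.1.** *Assume that $B$ is positive definite, $s^Ty>0$, $\rho>0$ and $g_+\ne0$. Then*

$$H_+=P_0+ww^T+\hat s\hat s^T,\qquad P_+=P_0+vv^T/U, \tag{2.5}$$

$$\delta_+=\delta U/q,\qquad \sqrt U\,\hat g_+=\sqrt q\,\hat g-r\hat y,\qquad \sqrt U\,H_+\hat g_+=(1-r)\hat s-m\sqrt\pi\,w. \tag{2.6}$$

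*Proof.* Substituting $H=P_0+pp^T+q\hat s\hat s^T$ in the inverse BFGS formula

$$H_+=(I-\hat s\hat z^T)H(I-\hat z\hat s^T)+\hat s\hat s^T$$

gives the first identity of (2.5). Next, $g_+=-\sqrt{\delta/q}\,h$, where $h=\sqrt q\,\hat g-r\hat y$. We have $P_0h=0$, $\hat s^Th=1-r$ and $w^Th=-m\sqrt\pi$, and (2.6) follows.

Because $v=m\sqrt\pi\,\hat s+(1-r)w$, the pair $(H_+\hat g_+,\ v/\sqrt U)$ is obtained from the pair $(\hat s,w)$ by an orthogonal $2\times2$ matrix. The two pairs therefore have the same sum of outer products, which gives the formula for $P_+$. ∎

Now let $f\in\mathcal F(\mu,L)$ and let (1.6) hold. Multiplying $f$, $B_k$, $\rho_k$ and $\sigma_k$ by one positive number changes neither the iterates nor conditions (1.5)–(1.8). Until the end of Section 3 we therefore assume that $\omega_2L=1$. The standard inequalities $\|y\|^2\le Ls^Ty$ and $\mu\|s\|^2\le s^Ty$ then give

$$\|\hat y\|\le1,\qquad \|\hat s\|^2\le K:=\kappa\omega_2/\omega_1. \tag{2.7}$$

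Define

$$R=\frac{\det(I+P_+)}{\det(I+P)},\qquad E=\hat s^T(I+P)^{-1}\hat s,\qquad a=qE,$$

so that $\det(I+H)=(1+a)\det(I+P)$.

**Lemma 2.2.** *Under the conditions of Lemma 2.1, if (2.7) holds and $\theta>0$, then*

$$\frac1{1+\pi}\le E\le K,\qquad (1+a_+)R\le\big(|\gamma|+(2+\theta)\sqrt E\big)^2. \tag{2.8}$$

*If also $m\ne0$, then*

$$R\le1+\frac{2Kr^2}{m^2}-\frac{m^2\pi^2}{2U(1+\pi)}, \tag{2.9}$$

$$\pi R\le1+\frac{2[(1-r)^2+Kr^2]}{m^2}. \tag{2.10}$$

*Proof.* The bounds on $E$ follow from (2.7) and $1=(\hat s^T\hat y)^2\le E\,\hat y^T(I+P)\hat y$.

Let $|\cdot|$ be the norm of the inner product with matrix $(I+P_0)^{-1}$, and put $A=|p|^2$. Since $\hat y^T(I+P_0)\hat y\le1$, every vector $d$ satisfies $(\hat y^Td)^2\le|d|^2$. In particular,

$$A\ge\pi,\qquad 1\le|\hat s|^2\le K.$$

Let $u=p-\sqrt\pi\,\hat s$, so that $\hat y^Tu=0$ and $w=\gamma p+\theta u$. In this inner product the pairs $(\hat s,p)$, $(\hat s,w)$ and $(\hat s,u)$ have the same Gram determinant $G$. The Sherman–Morrison formula and (2.5) give

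$$E=\frac{|\hat s|^2+G}{1+A},\qquad (1+a_+)R=E+\frac{1+|w|^2}{1+A},\qquad R=\frac{1+|v|^2/U}{1+A}. \tag{2.11}$$

Because $\hat y^T(\hat s-\lambda u)=1$ for all $\lambda$, we have $G=|u|^2\min_\lambda|\hat s-\lambda u|^2\ge|u|^2$. Hence $1+|u|^2\le E(1+A)$, and

$$\sqrt{1+|w|^2}\le|\gamma|\sqrt A+\sqrt{1+\theta^2|u|^2}\le\sqrt{1+A}\,\big(|\gamma|+(1+\theta)\sqrt E\big).$$

Together with (2.11) this proves (2.8).

Next, $|v|\le|1-r|\sqrt A+r\sqrt{K\pi}$. By the Cauchy–Schwarz inequality,

$$|v|^2\le\big(U-\tfrac12m^2\pi\big)\big(A+2Kr^2/m^2\big).$$

Inserting this in the last formula of (2.11) and using $A\ge\pi$ gives (2.9). Similarly, (2.10) follows from $|v|^2\le2[(1-r)^2+Kr^2]A$, $U\ge m^2\pi$ and $A\ge\pi$. ∎

## 3. Global Convergence Analyses

In this section $f\in\mathcal F(\mu,L)$, $\alpha_k=\alpha\le1/3$, and (1.6) holds for all $k$. We treat two cases together:

- **Case A:** (1.8) holds for all $k$, that is, $\gamma_k^2\le\omega_3$.
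- **Case B:** (1.5) and (1.7) hold for all $k$, that is, $\theta_k=1/t_k$ and $\gamma_k^2q_k\le\omega_3$.

In both cases $\gamma_k$ is bounded, and $\theta_k$ lies between two positive constants. The letters $C$ and $c$, with or without subscripts, denote positive constants that depend only on $\kappa,\omega_1,\omega_2,\omega_3$. We put $\beta=(1+\omega_3)/2<1$. The method stops if a gradient vanishes, so we assume that all the gradients that occur are nonzero.

Let $\varepsilon\in(0,1]$ be a parameter, to be chosen later. For a positive semidefinite matrix $S$, define

$$F(x,S)=\max_{d\in R^n}\Big\{f(x)-f(x+d)-\frac\varepsilon2\,d^TSd\Big\}. \tag{3.1}$$

Roughly, this is the reduction of $f$ that is available in the directions where $S$ is not large. We write

$$F_k=F(x_k,B_k),\qquad M_k=I+\varepsilon B_k,\qquad \Psi_k=\log\det M_k,$$

$$\chi=\varepsilon\,\hat g^TM^{-1}\hat g\in(0,1),\qquad Z=\varepsilon\,\hat z^TM^{-1}\hat z,\qquad J=g^TM^{-1}g=\chi\delta/\varepsilon .$$

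The quadratic upper and lower bounds on $f$ show that $F$ lies between $\frac12g^T(LI+\varepsilon B)^{-1}g$ and $\frac12g^T(\mu I+\varepsilon B)^{-1}g$. From this, and from the definition of $\hat z$,

$$cJ\le F\le CJ,\qquad \sqrt Z\le|\gamma|\sqrt{q\chi}+\theta\sqrt\varepsilon. \tag{3.2}$$

The first lemma limits the damage that an arbitrary iteration can do.

**Lemma 3.1.** *At every iteration,*

$$\Psi_+-\Psi\le\log(1-\chi+Z)\le C+\log(1+q), \tag{3.3}$$

$$\log(F_+/F)+\Psi_+-\Psi\le C+3\log(1+q). \tag{3.4}$$

*Proof.* By (2.2),

$$\det M_+/\det M=(1-\chi)(1+Z)+(\varepsilon\,\hat g^TM^{-1}\hat z)^2\le1-\chi+Z.$$

With (3.2) this gives (3.3).

The number $(g^TM^{-1}g)\det M$ equals $\|g\|^2$ times the determinant of the quadratic form $M$ restricted to the hyperplane $g^\perp$. On this hyperplane $M_+$ agrees with $M+\varepsilon\theta^2\hat y\hat y^T$. Therefore

$$(g^TM_+^{-1}g)\det M_+\le(1+\theta^2)\,J\det M .$$

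Moreover, $1/q=(\hat s^T\hat g)^2\le(\hat s^TM\hat s)J/\delta\le(K+1/q)J/\delta$, so $\delta\le(Kq+1)J$. It follows that

$$y^TM_+^{-1}y\le\|y\|^2\le\alpha^2q\delta/t^2\le C(1+q)^2J .$$

Since $g_+=g+y$, these two bounds and (3.3) give $J_+\det M_+\le C(1+q)^3J\det M$. Now (3.4) follows from (3.2). ∎

The second lemma shows that an iteration makes progress when $\pi$ and $r$ are small. Let $j=1$ in Case A and $j=0$ in Case B.

**Lemma 3.2.** *There is a constant $\eta\in(0,1]$, depending only on $\kappa,\omega_1,\omega_2,\omega_3$, such that $\varepsilon\le\eta$, $\pi_k\le\eta$ and $r_k\le1/2$ imply*

$$Z_k\le\beta\chi_{k+j}+C\varepsilon, \tag{3.5}$$

$$\log(F_{k+1}/F_k)+\Psi_{k+1}-\Psi_k\le C_1\chi_k+Z_k-c_1\alpha\varepsilon/\chi_k. \tag{3.6}$$

*Proof.* From $\varepsilon M^{-1}=H-H(H+\varepsilon I)^{-1}H$ and the Cauchy–Schwarz inequality,

$$1-\chi=q\,\hat s^T(H+\varepsilon I)^{-1}\hat s\ge\frac{q}{\hat y^T(H+\varepsilon I)\hat y}\ge\frac q{q+\pi+\varepsilon}.$$

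Hence

$$q\chi\le\pi+\varepsilon\le2\eta. \tag{3.7}$$

Thus $Z\le C\eta$ by (3.2). Also $U\le1+C\eta$ by (2.4).

In Case B, (3.2) gives $\sqrt Z\le\sqrt{\omega_3\chi}+C\sqrt\varepsilon$, which implies (3.5). In Case A we use the identity $\sqrt q\,\hat g=\sqrt U\hat g_++r\hat y$ from (2.6), together with $M_+\preceq M+\varepsilon\hat z\hat z^T\preceq(1+Z)M$. They give

$$\sqrt{q\chi}\le\sqrt{U(1+Z)\chi_+}+\sqrt\varepsilon .$$

Choose $\eta$ so small that $\omega_3U(1+Z)\le\beta':=(\omega_3+\beta)/2$. Then $\sqrt Z\le\sqrt{\beta'\chi_+}+C\sqrt\varepsilon$, which implies (3.5) because $\beta'<\beta$.

To prove (3.6), suppose first that $\chi\le1/2$. Let $\hat B=B-\hat g\hat g^T$. Then $0\preceq\hat B\preceq B_+$ and $\hat Bs=0$, so

$$F_+\le F(x_+,\hat B)=F(x,\hat B)+f(x_+)-f(x). \tag{3.8}$$

By convexity,

$$f(x_+)-f(x)\le s^Tg_+=-(1-r)\alpha\delta\le-\alpha\varepsilon J/(2\chi). \tag{3.9}$$

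Let $d$ attain the maximum that defines $F(x,\hat B)$. This maximum is nonnegative, so $\frac12d^T(\mu I+\varepsilon\hat B)d\le-g^Td$. Since $I+\varepsilon\hat B\succeq(1-\chi)M\succeq M/2$, we obtain

$$d^TMd\le C|g^Td|\le C\sqrt{J\,d^TMd},$$

and hence $|g^Td|\le CJ$. Using the same $d$ in the definition of $F(x,B)$, we find

$$F(x,\hat B)\le F+\frac{\varepsilon(g^Td)^2}{2\delta}\le F+C\chi J. \tag{3.10}$$

Relations (3.8)–(3.10) and (3.2) give $F_+/F\le1+C\chi-c_1\alpha\varepsilon/\chi$. Since $\Psi_+-\Psi\le Z$, inequality (3.6) follows.

If $\chi>1/2$, then $q\le4$ by (3.7). The left-hand side of (3.6) is then bounded above by a constant, because of (3.4). So (3.6) holds after $C_1$ is increased. ∎

We fix this $\eta$. An iteration is called *regular* if $\pi_k\le\eta$ and $r_k\le1/2$, and $\mathcal I_N$ denotes the set of irregular iterations $k\le N$. The next lemma takes the place of a line search. It bounds both the number and the size of the irregular iterations.

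**Lemma 3.3.** *If $\alpha$ is less than a suitable positive constant, then for all $N$,*

$$\sum_{k\in\mathcal I_N}\big[1+\log(1+q_k)\big]\le C\log(1/\alpha)\,\big[1+\log\det(I+H_1)+\alpha^2N\big]. \tag{3.11}$$

*Proof.* By (2.8) there is $C_2\ge1$ such that, for all $k$,

$$\log R_k+\log(1+a_{k+1})\le C_2. \tag{3.12}$$

Call the index $k$ *heavy* if $\log(1+a_k)>3C_2$. In both cases $\gamma_k^2\le\omega_3$ whenever $q_k\ge1$. Since $E_k=a_k/q_k$, (2.8) shows that there is a constant $Q\ge1$ such that

$$R_k\le\beta\qquad\text{if } q_k>Q \text{ and } k \text{ is not heavy}. \tag{3.13}$$

If $q_k\le Q$, then $r_k\le\alpha Q/\omega_1$. For small $\alpha$ this gives $r_k\le1/2$ and $m_k\ge\theta_k/2$. Hence (2.9) yields

$$\log R_k\le C_3\alpha^2-c\,\frac{\pi_k^2}{(1+\pi_k)^2}\qquad\text{if } q_k\le Q. \tag{3.14}$$

Define

$$\nu_k=C_3\alpha^2-\log R_k+\begin{cases}C_2&\text{if } k \text{ is heavy},\\ 0&\text{otherwise.}\end{cases}$$

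By (3.12)–(3.14),

$$\nu_k\ge0,\qquad R_k\ge\exp(-\nu_k),\qquad \log(1+a_{k+1})\le C_2+\nu_k. \tag{3.15}$$

In particular, $C_2\le\nu_{k-1}/2$ for every heavy $k\ge2$. The terms $\log R_k$ telescope and $\det(I+P_{N+1})\ge1$, so

$$\sum_{k=1}^N\nu_k\le C_3\alpha^2N+\log\det(I+P_1)+C_2+\frac12\sum_{k=1}^{N-1}\nu_k .$$

Let $S_N$ denote the square bracket on the right of (3.11). We have shown that $\sum_{k\le N}\nu_k\le CS_N$.

Consider an irregular $k\ge2$. If $k$ is heavy, then $\nu_{k-1}\ge2C_2$. If $k$ is not heavy and $q_k>Q$, then $\nu_k\ge-\log\beta$. If $q_k\le Q$, then $r_k\le1/2$, so $\pi_k>\eta$, and $\nu_k\ge c$ by (3.14). Consequently $\mathcal I_N$ has at most $CS_N$ elements.

It remains to bound $q_k$. We claim that at every iteration

$$rR^2\le C(1+a). \tag{3.16}$$

Since $R\le C$, we may suppose that $r\ge2$. If $|\gamma|r\ge4$, then $|m|=|1+\gamma(r-1)|\ge|\gamma|r/4$. In this case (2.10) gives $\gamma^2(1+\pi)R\le C$, and so $\gamma^2R\le CE$ by (2.8). If $|\gamma|r<4$, then $\gamma^2R\le C/r^2$. In either case, multiplying the bound $R\le2\gamma^2+CE$ from (2.8) by $R$ gives

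$$R^2\le C(E+r^{-2}).$$

Since $E=\alpha a/(tr)$, this proves (3.16).

From $q=tr/\alpha$, (3.15) and (3.16), we obtain

$$\log(1+q_k)\le C+\log(1/\alpha)+\log(1+a_k)+2\nu_k .$$

Here $\log(1+a_k)\le C_2+\nu_{k-1}$ for $k\ge2$, and $\log(1+a_1)\le\log\det(I+H_1)$. Summing over $\mathcal I_N$ gives (3.11). ∎

We can now state the convergence theorem. The normalization $\omega_2L=1$ is not assumed in its statement.

**Theorem 3.4.** *Let $\kappa\ge1$, $0<\omega_1\le\omega_2$ and $0\le\omega_3<1$. There are positive constants $\alpha_0$, $c$ and $C$, depending only on these four numbers, with the following property.*

*Let $f\in\mathcal F(\mu,L)$ with $L/\mu=\kappa$, let $x_1$ be arbitrary, and let $B_1$ be symmetric and positive definite. Apply (1.2) and (1.4) with $\alpha_k=\alpha\in(0,\alpha_0]$. Assume that (1.6) holds for all $k$. Assume also that either (1.8) holds for all $k$, or (1.5) and (1.7) hold for all $k$. Then, for every $N$ for which $x_{N+1}$ is generated,*

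$$f(x_{N+1})-f(x^*)\le[f(x_1)-f(x^*)]\,\exp\big(C\Delta\log(1/\alpha)-c\,\alpha N\big), \tag{3.17}$$

*where $\Delta=\log\det\big(2I+B_1/(\omega_2L)+\omega_2LB_1^{-1}\big)$. In particular, the method either stops at $x^*$ or converges to $x^*$ R-linearly.*

*Proof.* We may assume that $\omega_2L=1$ and $g_{N+1}\ne0$. Then

$$\Delta=\log\det(I+B_1)+\log\det(I+H_1)\ge\log4 .$$

Let $\Lambda=(1+C_1+\beta)/(1-\beta)$ and $b=(1+\Lambda)\beta$, so that $\Lambda-C_1=1+b$. Define

$$V_k=\log F_k+(1+\Lambda)\Psi_k .$$

Consider a regular iteration. Add $\Lambda$ times the inequality $\Psi_{k+1}-\Psi_k\le Z_k-\chi_k$ to (3.6), and then use (3.5). If $\varepsilon\le\eta$, the result is

$$V_{k+1}-V_k\le b(\chi_{k+j}-\chi_k)-\chi_k-\frac{c_1\alpha\varepsilon}{\chi_k}+C_4\varepsilon\le b(\chi_{k+j}-\chi_k)-2\sqrt{c_1\alpha\varepsilon}+C_4\varepsilon .$$

None of the constants depends on $\varepsilon$. We choose $\varepsilon=c_1\alpha/C_4^2$, which is at most $\eta$ when $\alpha_0$ is small. With $c_2=c_1/C_4$ we get

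$$V_{k+1}-V_k\le b(\chi_{k+j}-\chi_k)-c_2\alpha. \tag{3.18}$$

By Lemma 3.1 and $0<\chi_k<1$, inequality (3.18) also holds at an irregular iteration if $C[1+\log(1+q_k)]$ is added to its right-hand side. Summing over $k$ and using Lemma 3.3, we obtain

$$V_{N+1}\le V_1-c_2\alpha N+C\log(1/\alpha)\,(\Delta+\alpha^2N).$$

We reduce $\alpha_0$ so that here $C\alpha\log(1/\alpha)\le c_2/2$.

Finally, $F_1\le f(x_1)-f(x^*)$ and $\Psi_1\le\Delta$. On the other hand, $M_k\succeq I$ implies that for every $k$,

$$f(x_k)-f(x^*)\le\frac{\|g_k\|^2}{2\mu}\le\frac{J_k\det M_k}{2\mu}\le C\exp V_k .$$

These inequalities give (3.17). ∎

Neither $\alpha_0$ nor the rate $c\alpha$ depends on $n$, $x_1$ or $B_1$. The starting matrix causes only a delay, which is logarithmic in its eigenvalues.

## 4. An Algorithm and Counterexamples

We now apply the theorem to the affine invariant update with the cubic curvature estimate. Compared with the algorithm that Yuan and Byrd tested, the following one has no line search and omits the safeguard (1.7).

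**Algorithm 4.1.**

Step 1. Choose $x_1$, a symmetric positive definite $B_1$, $\alpha>0$ and $0<\omega_1\le1\le\omega_2$. Set $k=1$.

Step 2. Stop if $g_k=0$. Otherwise take the step (1.2) with $\alpha_k=\alpha$.

Step 3. Let $\rho_k$ be the point of the interval (1.6) nearest to the value (1.3).

Step 4. Compute $B_{k+1}$ from (1.4) and (1.5), increase $k$ by one, and return to Step 2.

In this algorithm $\gamma_k=1-1/t_k$, so (1.8) holds automatically when $\omega_1>1/2$.

We give two examples. The first shows that a constant ratio with $|\sigma_k/\rho_k|>1$ can cause failure on the simplest quadratic, and that the failure survives small changes of the starting data. Note that multiplying $B_k$, $\rho_k$, $\sigma_k$ and $\alpha$ by one positive number leaves the iterates unchanged.

**Theorem 4.2.** *Let $f(x)=\frac12\|x\|^2$ on $R^2$. Let $\rho_k=t\,s_k^Ty_k$ and $\sigma_k=\gamma\rho_k$, where $t>0$ and $|\gamma|>1$ are fixed. For every sufficiently small constant step-length $\alpha>0$, there is a nonempty open set of pairs $(x_1,B_1)$ from which the iteration (1.2), (1.4) converges to a nonstationary point.*

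*Proof.* By scaling we may take $t=1$. Then $\hat s=\hat y$ is a unit vector and $r=\alpha q$. Suppose that $\pi>0$, so that $P=pp^T$, and let $D=\det H$. In an orthonormal basis with first vector $\hat s$, we have $p=(\sqrt\pi,p_2)^T$, and (2.3) gives $p_2^2=D/q$. Thus $\operatorname{Tr}P=\pi+D/q$. Also $q=\|H\hat g\|^2$. With

$$Y=1-r-\gamma m\pi, \tag{4.1}$$

Lemma 2.1 gives the closed recursion

$$q_+=\frac{Y^2+m^2\pi D/q}{U},\qquad \pi_+=\frac{\pi+(1-r)^2D/q}{U}-\frac{D_+}{q_+},\qquad D_+=\frac Dq. \tag{4.2}$$

This rational map leaves the plane $D=0$ invariant. A point of that plane with $\pi>0$ is fixed when $U=1$ and $q=Y^2$. For $m\ne0$ these two equations reduce to

$$\pi=r(2-r)/m^2,\qquad q=1+(\gamma^2-1)\pi .$$

At $\alpha=0$ we have $m=\theta\ne0$. So for small $\alpha>0$ the implicit function theorem provides a solution with $\pi=2\alpha/\theta^2+O(\alpha^2)$, and hence with $q>1$.

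On the plane $D=0$ we have $q_+=1+\pi\phi(r,\pi)$, where $\phi$ is smooth near $(0,0)$. Therefore, at the fixed point,

$$\frac{\partial(q_+,\pi_+)}{\partial(q,\pi)}=\begin{pmatrix}O(\alpha^2)&O(1)\\ O(\alpha^2)&(1-r)^2\end{pmatrix}.$$

The eigenvalues of this matrix are $O(\alpha^2)$ and $1-2\alpha+O(\alpha^2)$. The third eigenvalue of the Jacobian of (4.2) is $1/q<1$. Hence the fixed point attracts a neighbourhood of itself, and there $D_k\to0$ geometrically.

Every positive triple $(q,\pi,D)$ comes from some starting pair. Indeed, take $p=(\sqrt\pi,\sqrt{D/q})^T$, $H_1=pp^T+\operatorname{diag}(q,0)$, and a nonzero $x_1$ orthogonal to $p$. The triple depends continuously on $(x_1,B_1)$, so the pairs whose triples lie in a small neighbourhood of the fixed point form a nonempty open set.

Since $g=x$ is orthogonal to $p$, we have

$$\|s\|=r\,|\hat s^Tx|\le r\sqrt{D/(q\pi)}\,\|x\| .$$

If the neighbourhood is small enough, the ratios $\|s_k\|/\|x_k\|$ are thus less than $1$ and summable. Therefore $x_k$ converges to a nonzero limit. ∎

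In Theorem 4.2 the values $\rho_k$ are prescribed. The second example lies exactly on the threshold, and its $\rho_k$ is the cubic value (1.3). As in Dai (2002), Mascarenhas (2013) and Liu et al. (2026), the iterates are constructed first and the function afterwards.

**Theorem 4.3.** *Let $\omega_1\le1/2$. For every sufficiently small $\alpha>0$ there are a function $f\in\mathcal F(3/5,\,3)$ on $R^2$ and a pair $(x_1,B_1)$ for which Algorithm 4.1 converges to a nonstationary point. Along this run $\rho_k=\rho_k^c=\frac12s_k^Ty_k$ and $\sigma_k=-\rho_k$.*

*Proof.* **The recursion.** Write $x_k=(\xi_k,\zeta_k)^T$, $h_k=\xi_{k+1}-\xi_k$ and $e=(1,0)^T$. Let $\lambda_k$ have period six, with values $1,1,1,2,2,2$, and put $\ell_k=\lambda_k/\lambda_{k-1}$. Over one period,

$$\sum\lambda_k=9,\qquad \sum\lambda_k^2=15,\qquad \sum\ell_k=\tfrac{13}2,\qquad \sum\lambda_k\ell_k=\tfrac{21}2,\qquad \prod\ell_k=1. \tag{4.3}$$

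We run (1.2) and (1.4) with the prescribed data

$$g_1=(\tau_1,1)^T,\qquad y_k=\lambda_kh_ke,\qquad \rho_k=\tfrac12s_k^Ty_k,\qquad \sigma_k=-\rho_k .$$

Then (1.5) holds, $g_k=(\tau_k,1)^T$ with $\tau_{k+1}=\tau_k+\lambda_kh_k$, $r_k=2\alpha q_k$ and $m_k=2-r_k$.

We may prescribe any $q_1>0$ and $\pi_1>0$, with $\delta_1=1$ and $h_1>0$. To do so, take $H_1=pp^T+dd^T$, where

$$p=\sqrt{2\pi_1/\lambda_1}\,(1,-\tau_1)^T,\qquad e^Td=\sqrt{2q_1/\lambda_1},\qquad g_1^Td=-1 .$$

As long as $h_k>0$, we have $\hat y_k=\sqrt{\lambda_k/2}\,e$. Lemma 2.1 gives $\hat y^TP_+\hat y=\pi/U$ and $\hat y^TH_+\hat g_+=Y/\sqrt U$, where $Y=1-r+m\pi$ as in (4.1). Thus $h_{k+1}>0$ whenever $r_k<1$. Moreover $Y^2-U=m\pi(m\pi-r)$. With $T_k=\lambda_k/\pi_k$, we obtain

$$T_{k+1}=U_kT_k=(1-r_k)^2T_k+m_k^2\lambda_k,\qquad q_{k+1}=\ell_{k+1}\Big[1+\frac{m_k\pi_k(m_k\pi_k-r_k)}{U_k}\Big]. \tag{4.4}$$

**Decay of the steps.** Put $T_*=18/(13\alpha)$, and start from $T_1=T_*$ and $q_1=\ell_1$. Suppose that at the beginning of a period $|T_k-T_*|\le T_*/2$ and $|q_k/\ell_k-1|\le\alpha$. By (4.4), throughout that period

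$$r_i=2\alpha\ell_i+O(\alpha^2),\qquad T_i=T_k+O(1),\qquad q_{i+1}/\ell_{i+1}=1+O(\alpha^2),$$

with absolute constants. By (4.3),

$$T_{k+6}=(1-26\alpha)T_k+36+O(\alpha),\qquad\text{that is,}\qquad T_{k+6}-T_*=(1-26\alpha)(T_k-T_*)+O(\alpha).$$

For small $\alpha$, induction shows that these estimates hold in every period, and that $T_k=T_*+O(1)$ uniformly in $k$. Hence $2\pi_k=13\alpha\lambda_k/9+O(\alpha^2)$. Summing over a period, we find

$$\sum\log q_{i+1}=\sum2\pi_i(2\pi_i-r_i)+O(\alpha^3)=\frac{13\alpha^2}{9}\Big(\frac{13\cdot15}{9}-21\Big)+O(\alpha^3)=\frac{26}{27}\alpha^2+O(\alpha^3).$$

For small $\alpha$ this is at least $\alpha^2/2$ in every period. By (2.6), $\delta_{k+1}/T_{k+1}=(\delta_k/T_k)/q_k$. Therefore $\delta_k\to0$ geometrically, and so does $h_k=\alpha\sqrt{2q_k\delta_k/\lambda_k}$.

From now on $\alpha$ is fixed, and constants may depend on it. The numbers $h_k$ do not depend on $\tau_1$, so we can choose $\tau_1=-\sum_k\lambda_kh_k$. Then $\tau_k\to0$. Since $g_k^Ts_k=-\alpha\delta_k$, the slope of the $k$-th step is

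$$n_k=(\zeta_{k+1}-\zeta_k)/h_k=-\tau_k-\alpha\delta_k/h_k .$$

We have $\delta_k=O(h_k^2)$ and $h_{k+1}=O(h_k)$, so $n_k\to0$ and $n_{k+1}-n_k=O(h_k)$. In particular $x_k$ converges, and we choose $x_1$ so that the limit is the origin.

**The function.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and by the following values of its second derivative: $4\lambda_k/3$ on the first half of $[\xi_k,\xi_{k+1}]$, $2\lambda_k/3$ on the second half, and $1$ outside $[\xi_1,0]$. The function $f_0(\xi,\zeta)=\psi(\xi)+\zeta$ has gradient $g_k$ at $x_k$. Integration by parts shows that its cubic value (1.3) is

$$h_k^2\int_0^1(6u-2)\,\psi''(\xi_k+uh_k)\,du=\lambda_kh_k^2\Big(-\frac14\cdot\frac43+\frac54\cdot\frac23\Big)=\frac12s_k^Ty_k .$$

It remains to make $f_0$ uniformly convex without changing these data. Let $\Gamma$ be the piecewise cubic function with $\Gamma(\xi_k)=\zeta_k$ and $\Gamma'(\xi_k)=n_k$, extended by zero for $\xi\ge0$. On the $k$-th interval, $|\Gamma''|\le4|n_{k+1}-n_k|/h_k=O(1)$. So $\Gamma'$ is Lipschitz continuous near $0$, and $\Gamma(0)=\Gamma'(0)=0$.

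On the disc $\|x\|\le\epsilon$, the function $\Omega=\frac12\Gamma(\xi)^2-\zeta\Gamma(\xi)$ is $O(\epsilon^3)$, its gradient is $O(\epsilon^2)$, and its gradient has Lipschitz constant $O(\epsilon)$. Let $\varphi$ be a smooth function that is supported in the open unit disc and equals $1$ for $\|x\|\le1/2$. Set

$$f(x)=\psi(\xi)+\zeta+\tfrac12\zeta^2+\varphi(x/\epsilon)\,\Omega(x). \tag{4.5}$$

For small $\epsilon$, the gradient of the last term has Lipschitz constant at most $1/15$. Since $2/3\le\psi''\le8/3$, it follows that $f\in\mathcal F(3/5,3)$.

For $\|x\|<\epsilon/2$ we have $f=f_0+\frac12(\zeta-\Gamma(\xi))^2$. Hence $f$ and $f_0$ have the same values and gradients at all but finitely many $x_k$. Discarding an initial part of the sequence leaves a run of Algorithm 4.1 on $f$ in which Step 3 never alters the cubic value. This run converges to the origin, where $\nabla f=(0,1)^T$. ∎

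We say that a class of methods *converges with small constant steps* if, for all $0<\mu\le L$, there is $\alpha_0>0$ with the following property: every run with a constant step-length in $(0,\alpha_0]$, on any $f\in\mathcal F(\mu,L)$ in any dimension, stops at $x^*$ or converges to $x^*$.

**Corollary 4.4.** *(i) Let $\bar\gamma\ge0$. The class of updates (1.4) that satisfy (1.6) and $|\sigma_k|\le\bar\gamma\rho_k$ converges with small constant steps if and only if $\bar\gamma<1$.*

*(ii) Algorithm 4.1 converges with small constant steps if and only if $\omega_1>1/2$.*

*(iii) If Step 3 enforces (1.7) as well as (1.6), then the algorithm converges with small constant steps for every $\omega_1\in(0,1]$.*

*Proof.* The positive statements follow from Theorem 3.4. For (ii), note that $|\gamma_k|\le\max\{1/\omega_1-1,\ 1-1/\omega_2\}<1$ when $\omega_1>1/2$. The negative part of (ii) is Theorem 4.3. For the negative part of (i), multiply $B_k$, $\rho_k$, $\sigma_k$ and $\alpha$ in the run of Theorem 4.3 by $2\omega_1$. ∎

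Yuan and Byrd used $\omega_1=1/4$ together with (1.7) in their computations. With a small constant step-length, that value needs the safeguard (1.7), whereas any $\omega_1>1/2$ does not.

These results have some limits. We have not determined the best dependence of $\alpha_0$ on $\kappa$. The function in Theorem 4.3 depends on $\alpha$ and is not twice continuously differentiable. Finally, the update of Yuan and Byrd with $W=I$ need not satisfy (1.8), so Theorem 3.4 covers it only when its $\sigma_k$ is truncated accordingly.
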